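# Doubled Convergence Rates at Almost Every Design for Adaptive Shape Optimization in Linear Elasticity

Claude

*Autonomous unpublished manuscript*

We examine the accuracy of shape gradients on finite element meshes which are adapted only to the state and the adjoint state. The objective is the mean displacement of a plane polygon or of a three-dimensional profile clamped at one or both ends. Finitely many design parameters enter analytically, the loads are piecewise polynomial, and the elements have degree at least two. We assume that state and adjoint state can be approximated at a rate $s>1/2$, locally uniformly in the design. For almost every design and every bisection mesh whose residual indicators are at most $\varepsilon$, we prove that the gradient error is $O(\varepsilon^{4s/(2s+1)})$ up to logarithms.

We then apply this estimate to nested iterations with threshold marking and exact linear solves. If they converge to such a design and a local error bound holds there, the design error on a mesh with $N$ elements is $O(N^{-2s})$ up to logarithms. This doubles the rate $s$ without solving any sensitivity equation. Both conditions on the limit hold for almost all linear perturbations of the objective and shifts of the constraints. A one-dimensional example shows that the doubling can fail at an exceptional design.

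**Keywords:** shape optimization; adaptive finite elements; nested iterations; convergence rates; linear elasticity

**AMS Subject Classification:** 49Q10; 65N15; 65N30; 65N50; 74P10

## 1. Introduction

When a structural part is optimized, the engineer is mainly interested in a short list of lengths and thicknesses. The finite element mesh, however, is usually refined to make the displacement accurate. It is then natural to ask how accurate the resulting lengths and thicknesses are.

In this paper, we study this question for the nested iterations of Hess and Ulbrich [9]. They consider reduced problems

$$
\min\ j(u)\quad\text{s. t.}\quad w(u)\le 0, \tag{RP}
$$

where $u\in\mathbb R^n$ describes a steel profile and $j$ is its mean displacement under load. They use quadratic elements, move the mesh with the design, and estimate the discretization errors of the state and the adjoint state. Convergence of the discrete gradients is an assumption in their analysis of the outer iterations.

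The error in $j$ is quadratic in the errors of state and adjoint state. For $\nabla j$, the direct estimate is only linear. The gradient error also involves the *sensitivities*, i. e., the derivatives of state and adjoint state with respect to $u$, and the mesh has not been adapted to them.

Hiptmair, Paganini, and Sargheini [10] obtain a doubled order for shape gradients with linear elements under $H^2$ regularity. For singular solutions, goal-oriented methods add the rates of a primal and a dual problem by refining for both, see Mommer and Stevenson [13] and Feischl, Praetorius, and van der Zee [6]. Becker and Vexler [3] estimate errors in finitely many parameters by additional dual problems. Becker, Innerberger, and Praetorius [2] prove the sum of the rates for linear-quadratic parameter estimation, with one problem for each parameter and each measurement. Lately, Becker et al. [1] reduced the cost of several goals by cycling through their dual problems. All of these adaptive methods resolve the additional problems explicitly.

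Here, we show that this is unnecessary at almost every design, under the assumptions on geometry, analyticity, and approximability listed in Section 2. The exceptional null set does not depend on the mesh, which matters because an adaptive mesh is itself a function of the design.

The reason is the following. On a fixed element, the local approximation error of the state traces an analytic curve as one design parameter varies. The speed of this curve is the local approximation error of the sensitivity. Inside a ball of radius $\varepsilon$, the curve has length $O(\varepsilon|\log\varepsilon|^2)$. Hence an element can be good for the state and bad for the sensitivity only on a small set of designs.

Section 2 contains the model and the algorithm. The gradient estimate is proved in Section 3. In Section 4, we derive the rate for the designs and present an exceptional design in one dimension. Section 5 gives conclusions and some open questions.

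## 2. Nested Iterations with State and Adjoint Indicators

### 2.1. *Optimization Model*

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded polyhedral Lipschitz domain with a conforming simplicial mesh $\mathcal T_0$. Let $\Gamma_D$ be a nonempty union of closed boundary faces. We use the space $V=\{v\in H^1(\Omega)^d: v|_{\Gamma_D}=0\}$ with the $H^1$ norm $\|\cdot\|$.

For $u$ in an open set $U\subset\mathbb R^n$, the body occupies $\Omega(u)=\Phi_u(\Omega)$, where $\Phi_u$ is bi-Lipschitz and affine on each element of $\mathcal T_0$. The material tensor $\mathsf C$ is constant, isotropic, and positive definite on symmetric matrices, and $\nabla^s$ is the symmetric gradient. We denote by $a_u$, $M_u$, and $f_u$ the pull-backs to $\Omega$ of

$$
\int_{\Omega(u)}\nabla^s v:\mathsf C\nabla^s y\,dx,\qquad \frac1{\operatorname{vol}\Omega(u)}\int_{\Omega(u)}y\cdot v\,dx,
$$

and the work of the volume forces and tractions. We make the following assumptions.

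**(A1)** For $d=2$, $\Omega(u)$ is a Lipschitz polygon. For $d=3$, it is a profile $G(u)\times(0,L(u))$ with a Lipschitz polygon $G(u)$, and $\Phi_u(\Gamma_D)$ consists of one or both end faces. Polygons may have holes.

**(A2)** The loads are polynomials of fixed degree on the elements and Neumann faces of $\mathcal T_0$. Their coefficients and $\Phi_u$ are real analytic in $u$. The constraints $w:U\to\mathbb R^m$ are $C^2$.

The state $y=y(u)$, the adjoint state $p=p(u)$, and the mean displacement are given by

$$
a_u(y,v)=f_u(v),\qquad a_u(v,p)=-2M_u(y,v)\quad\forall v\in V,\qquad j(u)=M_u(y,y). \tag{1}
$$

By Korn's inequality, $a_u$ is coercive. We write $\lesssim$ for inequalities up to constants independent of meshes, tolerances, and iteration numbers. Unless stated otherwise, these constants are locally uniform in $u$.

### 2.2. *Finite Element Subproblems*

A *mesh* is a conforming refinement of $\mathcal T_0$ by newest vertex bisection, with $\mathcal T_0$ labeled as in [17]. These meshes are uniformly shape regular, and their elements are the nodes of a binary forest. A mesh $\mathcal T$ results from $\#\mathcal T-\#\mathcal T_0$ bisections. By the closure estimate [4, 17], this number is at most a constant times the total number of elements marked on the way from $\mathcal T_0$ to $\mathcal T$.

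Let $V(\mathcal T)\subset V$ be the Lagrange space of fixed degree $r\ge2$. Its functions are polynomials on every node of the forest which is not bisected in $\mathcal T$. Let $\sigma_N(v)$ be the smallest distance of $v$ to a space $V(\mathcal T)$ with at most $N$ bisections.

**(A3)** There is an $s>1/2$ with $\sigma_N(y(u))+\sigma_N(p(u))\lesssim N^{-s}$ for all $N\ge1$.

Theorem 4.5 verifies (A3) for plane problems with uniform loads. We define

$$
\kappa=\frac{4s}{2s+1}\in(1,2),\qquad N(\varepsilon)=\varepsilon^{-2/(2s+1)}.
$$

For $N=N(\varepsilon)$, we have $N^{-s}=\varepsilon\sqrt N$ and $N^{-2s}=\varepsilon^2N=\varepsilon^\kappa$.

Replacing $V$ by $V(\mathcal T)$ in (1) defines $y_{\mathcal T}$, $p_{\mathcal T}$, and $j_{\mathcal T}$. Coercivity persists in a complex neighborhood of each design. Thus $y,p,y_{\mathcal T},p_{\mathcal T}$ extend holomorphically to this neighborhood, with bounds independent of $\mathcal T$.

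We put $e=y-y_{\mathcal T}$, $e^*=p-p_{\mathcal T}$, and $E=\|e\|+\|e^*\|$. The residuals

$$
R(v)=a_u(e,v),\qquad R^*(v)=a_u(v,e^*)+2M_u(e,v) \tag{2}
$$

are computable by (1) and vanish on $V(\mathcal T)$. Integration by parts represents $R$ by densities $R_S$ on the elements and $R_F$ on the interior and Neumann faces, and likewise $R^*$. With $h_S=\operatorname{diam}S$, the indicators are

$$
\eta_S^2=h_S^2\big(\|R_S\|_{L^2(S)}^2+\|R^*_S\|_{L^2(S)}^2\big)+h_S\sum_{F\subset\partial S}\big(\|R_F\|_{L^2(F)}^2+\|R_F^*\|_{L^2(F)}^2\big).
$$

We write $\eta^2=\sum_S\eta_S^2$ and $\eta_{\max}=\max_S\eta_S$. All densities are polynomials of bounded degree, so the efficiency estimate [19] holds without oscillation terms:

$$
\eta\lesssim E\lesssim1. \tag{3}
$$

### 2.3. *Statement of the Algorithm*

We use the KKT residual

$$
\operatorname{res}(u,\lambda)=|\nabla j(u)+\nabla w(u)\lambda|+|\min\{\lambda,-w(u)\}|,
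$$

and write $\operatorname{res}_{\mathcal T}$ if $j$ is replaced by $j_{\mathcal T}$. The integer $\nu$ is fixed in Lemma 4.1.

**Algorithm 1** Nested iterations with threshold marking

1. **Initialization.** Choose $u^1\in U$, $\varepsilon_1\in(0,1/2]$, $\gamma\in(0,1)$. Set $\mathcal T\leftarrow\mathcal T_0$, $l\leftarrow1$.
2. **Large elements.** Bisect elements of volume greater than $\operatorname{vol}(\Omega)/l$, restoring conformity, until none is left.
3. **Refinement.** Compute the indicators at $u^l$ and mark all $S$ with $\eta_S>\varepsilon_l$. If there are any, refine them and their face neighbors uniformly by $\nu$ generations, restore conformity, and repeat Step 3.
4. **Optimization.** Set $\mathcal T_l=\mathcal T$. Compute $(u^{l+1},\lambda^{l+1})\in U\times\mathbb R^m$ with $\operatorname{res}_{\mathcal T_l}(u^{l+1},\lambda^{l+1})\le\varepsilon_l^2$.
5. **Next level.** Set $\varepsilon_{l+1}=\gamma\varepsilon_l$, $l\leftarrow l+1$, and return to Step 2.

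Step 2 makes the mesh size tend to zero and marks at most $2l$ elements during the first $l$ levels. Step 3 terminates by Lemma 4.2. Step 4 may use any optimization method, e. g., the SQP method of [9]. The rate $s$ is not needed as an input.

The computations in [9] use an averaging estimator and red-green refinement. We use residual indicators and bisection instead, and we assume that the linear systems are solved exactly.

## 3. The Error in the Shape Gradient

### 3.1. *Residual Estimates*

For a node $S$ of the forest, we define the local approximation error

$$
\delta_S(v)=\min\{\|\nabla(v-q)\|_{L^2(S)}: q\text{ a polynomial of degree}\le r\}.
$$

This quantity does not depend on a mesh.

**Lemma 3.1** *For every $v\in V$ and every partition $\mathcal T=\mathcal A\cup\mathcal B$, it holds that*

$$
|R(v)|+|R^*(v)|\lesssim\eta_{\max}\sum_{S\in\mathcal A}\delta_S(v)+\eta\Big(\sum_{S\in\mathcal B}\delta_S(v)^2\Big)^{1/2}.
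$$

*Proof* We use the localization of best errors due to Veeser [18]. On each $S$, take the minimizing polynomial with the same mean as $v$. By the Poincaré and trace inequalities, the adjacent $\delta_S(v)$ control the jumps of these polynomials and their traces on $\Gamma_D$. Averaging the nodal values, and setting them to zero on $\Gamma_D$, gives $Iv\in V(\mathcal T)$ with

$$
h_S^{-1}\|v-Iv\|_{L^2(S)}+\|\nabla(v-Iv)\|_{L^2(S)}\lesssim\sum_{S'\cap S\ne\emptyset}\delta_{S'}(v). \tag{4}
$$

Hence $|R(v)|=|R(v-Iv)|\lesssim\sum_S\eta_S\sum_{S'\cap S\ne\emptyset}\delta_{S'}(v)$, and the same holds for $R^*$. Each element has boundedly many neighbors, so the claim follows from the Cauchy–Schwarz inequality on $\mathcal B$. ∎

**Lemma 3.2** *If $\eta_{\max}\le\varepsilon\le1$ and $N=N(\varepsilon)$, then $\eta+E\lesssim\varepsilon\sqrt N$.*

*Proof* Take meshes which attain $\sigma_N(y)$ and $\sigma_N(p)$. Let $\mathcal A$ consist of the elements of $\mathcal T$ which are bisected in one of them, so that $\#\mathcal A\le2N$. Since $\delta_S(e)=\delta_S(y)$, we have

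$$
\sum_{\mathcal A}\delta_S(e)\le\sqrt{2N}\,E,\qquad\Big(\sum_{\mathcal B}\delta_S(e)^2\Big)^{1/2}\le\sigma_N(y)\lesssim\varepsilon\sqrt N,
$$

and likewise for $e^*$. By (2), Lemma 3.1, and (3), we get $E^2\lesssim|R(e)|+|R^*(e^*)|\lesssim\varepsilon\sqrt N\,E$. ∎

The next identity is of the dual weighted residual type, cf. [3]. A dot denotes the derivative with respect to one parameter $u_i$, and we omit the index $u$.

**Lemma 3.3** *It holds that*

$$
\partial_ij-\partial_ij_{\mathcal T}=-R(\dot p)-R^*(\dot y)-\dot M(e,e)-\dot a(e,e^*).
$$

*Proof* We have $\partial_ij=\dot M(y,y)+\dot a(y,p)-\dot f(p)$, and the same formula holds for $j_{\mathcal T}$. The difference is

$$
2\dot M(y,e)+\dot a(e,p)+\dot a(y,e^*)-\dot f(e^*)-\dot M(e,e)-\dot a(e,e^*).
$$

Differentiating (1) gives

$$
\dot a(y,e^*)-\dot f(e^*)=-a(\dot y,e^*),\qquad 2\dot M(y,e)+\dot a(e,p)=-a(e,\dot p)-2M(\dot y,e).
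$$

Now we use (2). ∎

### 3.2. *Local Errors*

We show next that small indicators imply small local errors on every element. The argument uses regularized Green's functions, as in pointwise a posteriori analysis [14].

In this subsection the design is fixed, and constants may depend on it. Since $\Phi_u$ is affine on each element, passing to $\Omega(u)$ changes norms and local errors only by constant factors. We may thus assume that $\Phi_u$ is the identity. Let $\Sigma$ be the set of boundary vertices of $\mathcal T_0$ for $d=2$, and the union of the edges of the profile for $d=3$.

We need two known regularity results. First, the configurations in (A1) are regular in the sense of Gröger. By Herzog, Meyer, and Wachsmuth [8], there is a $q\in(2,6]$ such that

$$
a(z,\cdot)=\ell\quad\Longrightarrow\quad\|z\|_{W^{1,q}}\lesssim\|\ell\|_{(W_D^{1,q'})^*}. \tag{5}
$$

Here $1/q+1/q'=1$, and the subscript $D$ indicates zero trace on $\Gamma_D$. In particular, $y,p\in W^{1,q}$.

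Second, there is a $c_0\in(0,1)$ such that a ball $B(x,\rho)$ with $x\in\overline\Omega$ and $\rho\le c_0\operatorname{dist}(x,\Sigma)$ meets at most one flat piece of the boundary, with one type of boundary condition. If $z$ solves the elasticity equations there with volume force $g$ and homogeneous boundary data, then

$$
\rho^2\|D^3z\|_{L^2(\Omega\cap B(x,\rho/2))}\lesssim\|\nabla^sz\|_{L^2(\Omega\cap B(x,\rho))}+\rho\|g\|_{H^1(\Omega\cap B(x,\rho))}. \tag{6}
$$

This is the scaled interior and boundary regularity estimate [12, Chapter 4] combined with Korn's inequality. A rigid motion is subtracted if $B(x,3\rho/4)$ misses $\Gamma_D$.

Fix $S_0\in\mathcal T$. We call $z\in V$ *admissible* if there is a $g$ with $\|z\|+\|g\|_{H^1}\le1$ such that $a(z,v)=\int g\cdot v$ for all $v\in V$ which vanish on $S_0$.

**Lemma 3.4** *Let $d=3$ and $\Gamma=\partial G\times[0,L]$. There is a $D_0>0$ such that for admissible $z$, $x_0\in\overline\Omega$, $D\le D_0$ with $B(x_0,2D)\cap S_0=\emptyset$, and $\rho>0$,*

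$$
\int_{\{x\in\Omega\cap B(x_0,D):\ \operatorname{dist}(x,\Gamma)\le\rho\}}|\nabla^sz|^2\,dx\lesssim\rho/D.
$$

*Proof* We adapt the translation argument of Savaré [15]. As $G$ is Lipschitz, there are $D_0,C_1>0$ and, for each $x_0$, a unit vector $\omega$ parallel to the end faces with the following properties. For $x\in\Omega\cap B(x_0,2D_0)$ and $0\le t\le D_0$, we have $x+t\omega\in\Omega$. If also $t\ge C_1\operatorname{dist}(x,\Gamma)$, then $x-t\omega\notin\Omega$.

Let $t=C_1\rho$. We may assume $t\le D$, since the claim is trivial otherwise. Take a cutoff function $0\le\zeta\le1$ supported in $B(x_0,2D)$, equal to one on $B(x_0,D)$, with $|\nabla\zeta|\lesssim1/D$. Put $z_t=z(\cdot+t\omega)$ and $v=\zeta(z_t-z)$. The translation preserves the end faces, so $v\in V$. Moreover, $v$ vanishes on $S_0$ and $\|v\|_{L^2}\le t$, whence $|a(z,v)|\le t$.

The density $W(z)=\nabla^sz:\mathsf C\nabla^sz$ is convex in $\nabla z$, and

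$$
\nabla(z+v)=(1-\zeta)\nabla z+\zeta\nabla z_t+(z_t-z)\otimes\nabla\zeta.
$$

The last term has $L^2$ norm $\lesssim t/D$. Therefore

$$
0\le a(v,v)=a(z+v,z+v)-a(z,z)-2a(z,v)\le\int_\Omega\zeta\,\big(W(z_t)-W(z)\big)\,dx+Ct/D.
$$

In the term with $z_t$, we substitute $x+t\omega$ and use $|\zeta(x-t\omega)-\zeta(x)|\lesssim t/D$. This gives

$$
\int_{\{x\in\Omega:\ x-t\omega\notin\Omega\}}\zeta\,W(z)\,dx\lesssim t/D,
$$

which implies the claim. ∎

For $S\in\mathcal T$, we put

$$
\rho_S=h_S+\operatorname{dist}(S,\Sigma\cup S_0),\qquad D_S=h_S+\operatorname{dist}(S,S_0).
$$

Then $\rho_S\le D_S$, and shape regularity gives $h_{S_0}\lesssim D_S\lesssim1$. For powers of two $\rho\le D$, let $\mathcal G(\rho,D)$ consist of the elements with $\rho_S\in(\rho/2,\rho]$ and $D_S\in(D/2,D]$.

**Lemma 3.5** *For admissible $z$, it holds that $\sum_{S\in\mathcal G(\rho,D)}\delta_S(z)\lesssim1$.*

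*Proof* Let $X$ be the union of the elements of the group, and let $X'$ be its $\rho$-neighborhood in $\Omega$. We define

$$
A_S=\begin{cases}\|\nabla^sz\|_{L^2(S)}&\text{if }h_S\ge c_0\rho/8,\\ \rho^2\|D^3z\|_{L^2(S)}&\text{otherwise.}\end{cases}
$$

In both cases, $\delta_S(z)\lesssim|S|^{1/2}\rho^{-d/2}A_S$. In the first case this is Korn's inequality on $S$. In the second it follows from $\delta_S(z)\lesssim h_S^2\|D^3z\|_{L^2(S)}$, which uses $r\ge2$.

Elements of the second kind have distance at least $\rho/4$ from $\Sigma\cup S_0$. We apply (6) on boundedly overlapping balls of radius $c_0\rho/4$ whose halves cover these elements. Together with the Cauchy–Schwarz inequality, this yields

$$
\sum_{\mathcal G(\rho,D)}\delta_S(z)\lesssim\rho^{-d/2}|X|^{1/2}\big(\|\nabla^sz\|_{L^2(X')}+\rho\big). \tag{7}
$$

If $\rho\ge D/16$, then $|X|\lesssim D^d\lesssim\rho^d$, and the claim follows.

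Otherwise, $X'$ lies within distance $2\rho$ of $\Sigma$, and its points have distance between $D/4$ and $2D$ from $S_0$. Thus $|X|\lesssim\rho^2D^{d-2}$, which settles the case $d=2$. For $d=3$, we have $\Sigma\subset\Gamma$. We cover $X'$ by boundedly many balls of radius comparable to $D$ to which Lemma 3.4 applies, and obtain $\|\nabla^sz\|^2_{L^2(X')}\lesssim\rho/D$. The right-hand side of (7) is then $\lesssim(D/\rho)^{1/2}\big((\rho/D)^{1/2}+\rho\big)\lesssim1$. ∎

**Theorem 3.6** *Let $u\in U$ be fixed. If $\eta_{\max}\le\varepsilon\le1/2$, then*

$$
\max_{S\in\mathcal T}\big(\delta_S(y)+\delta_S(p)\big)\lesssim\varepsilon|\log\varepsilon|^2.
$$

*Proof* Let $S_0\in\mathcal T$. As $y,p\in W^{1,q}$, Hölder's inequality provides an exponent $K_0$ such that the claim holds on $S_0$ if $h_{S_0}\le\varepsilon^{K_0}$. We now assume $h_{S_0}>\varepsilon^{K_0}$.

We first show, for any fixed $K_1$, that an admissible $z$ with $\|z\|_{W^{1,q}}\lesssim\varepsilon^{-K_1}$ satisfies

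$$
|R(z)|+|R^*(z)|\lesssim\varepsilon|\log\varepsilon|^2. \tag{8}
$$

Let $\mathcal B=\{S:\rho_S\le\varepsilon^{K_2}\}$. Since $D_S\gtrsim\varepsilon^{K_0}$, these elements lie within distance $\varepsilon^{K_2}$ of $\Sigma$ if $K_2$ is large. Their union has measure $\lesssim\varepsilon^{2K_2}$. Increasing $K_2$ if necessary, Hölder's inequality gives $\sum_{\mathcal B}\delta_S(z)^2\lesssim\varepsilon^2$. The other elements belong to $O(|\log\varepsilon|^2)$ groups $\mathcal G(\rho,D)$. Lemmas 3.1 and 3.5 and (3) give (8).

We have $\delta_{S_0}(y)\le\|\nabla e\|_{L^2(S_0)}$, and we may assume that this norm exceeds $\varepsilon$. Let $\psi=\nabla e/\|\nabla e\|_{L^2(S_0)}$, and define $z$ by

$$
a(v,z)=\int_{S_0}\psi:\nabla v\,dx\qquad\forall v\in V.
$$

Then $z$ is a bounded multiple of an admissible function. An inverse estimate for $y_{\mathcal T}$ gives $\|\psi\|_{L^q(S_0)}\lesssim\varepsilon^{-K_1}$ for a fixed $K_1$. By (5), estimate (8) applies to $\|\nabla e\|_{L^2(S_0)}=R(z)$.

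For $p$, we define $z$ in the same way from $e^*$. We also define $\tilde z$ by $a(v,\tilde z)=-2M(v,z)$. By (2),

$$
\|\nabla e^*\|_{L^2(S_0)}=R^*(z)+R(\tilde z).
$$

The volume force of $\tilde z$ is a constant multiple of $z$ and thus bounded in $H^1$. Hence (8) applies to both terms. ∎

### 3.3. *Averaging over the Designs*

In view of Lemma 3.1, we define

$$
[v]_{\mathcal T,N}=\min_{\mathcal T=\mathcal A\cup\mathcal B}\Big\{\sum_{\mathcal A}\delta_S(v)+\sqrt N\Big(\sum_{\mathcal B}\delta_S(v)^2\Big)^{1/2}\Big\}.
$$

The following lemma is the central step. It rests on the classical bound for the length of a polynomial curve inside a ball, cf. Yomdin and Comte [20].

**Lemma 3.7** *Let $z\in\{y,p\}$ and $i\in\{1,\dots,n\}$. For almost every $u\in U$, there is a $C(u)$ such that for all integers $k\ge1$, with $\varepsilon=2^{-k}$ and $N=N(\varepsilon)$, and all meshes $\mathcal T$,*

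$$
\max_{S\in\mathcal T}\delta_S(z(u))\le\varepsilon\quad\Longrightarrow\quad[\partial_iz(u)]_{\mathcal T,N}\le C(u)\,k^5N\varepsilon.
$$

*Proof* Let $\Theta_k(u)$ be the supremum of $[\partial_iz(u)]_{\mathcal T,N}$ over the meshes which satisfy the condition on the left, or zero if there are none. There are countably many meshes, so $\Theta_k$ is measurable. We will show that

$$
\int_Q\Theta_k\,du\lesssim k^3N\varepsilon \tag{9}
$$

on a sufficiently small cube $Q$ around any design. Then $\sum_k\Theta_k/(k^5N(2^{-k})2^{-k})$ is integrable on $Q$, hence finite almost everywhere, and the lemma follows.

By Fubini's theorem, it suffices to prove (9) uniformly on the segments of $Q$ parallel to the $i$-th axis. We parametrize such a segment by $\xi\in[-1,1]$. For small $Q$, the function $z(\xi)$ is holomorphic and uniformly bounded on $|\xi|\le4$. Its Taylor polynomial $Z$ of degree $k$ satisfies

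$$
\|z-Z\|+\|z'-Z'\|\lesssim\varepsilon\quad\text{on }[-1,1]. \tag{10}
$$

We first select a small set of nodes. Let $\xi_0,\dots,\xi_k$ be the Chebyshev points with Lagrange polynomials $\ell_\alpha$. We have $|\ell_\alpha|\le2$, and thus $|\ell_\alpha'|\le2k^2$ by Markov's inequality. By (A3), there are finite element functions $v_\alpha$ on meshes with at most $N$ bisections such that $\|z(\xi_\alpha)-v_\alpha\|\lesssim\varepsilon\sqrt N$. From $Z'=\sum_\alpha\ell'_\alpha Z(\xi_\alpha)$ and (10), we get

$$
\Big\|z'(\xi)-\sum_\alpha\ell_\alpha'(\xi)v_\alpha\Big\|\lesssim k^3\varepsilon\sqrt N.
$$

Let $\mathcal N$ be the set of nodes which are bisected in at least one of these $k+1$ meshes. Then $\#\mathcal N\le(k+1)N$, and all $v_\alpha$ are polynomials on every node outside $\mathcal N$. For any mesh $\mathcal T$, we may choose $\mathcal A=\mathcal T\cap\mathcal N$. Up to the scaling factor of the segment, this gives

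$$
\Theta_k(\xi)\lesssim k^3N\varepsilon+\sum_{S\in\mathcal N}\delta_S(z'(\xi))\,\mathbf 1_{\{\delta_S(z(\xi))\le\varepsilon\}}. \tag{11}
$$

The right-hand side no longer involves $\mathcal T$.

We now integrate one term of the sum. We can write $\delta_S(v)=\|F_Sv\|_{L^2(S)}$ with a linear map $F_S$ of norm at most one. The polynomial $P=F_SZ$ takes its values in a space of dimension at most $k+1$. Its coordinates $P_\beta$ in an orthonormal basis are real polynomials of degree at most $k$. On the set where $\delta_S(z(\xi))\le\varepsilon$, (10) gives

$$
|P_\beta|\le C\varepsilon,\qquad\delta_S(z')\le C\varepsilon+\sum_\beta|P_\beta'|.
$$

Each $P_\beta$ has at most $k$ intervals of monotonicity. On each of them, the integral of $|P_\beta'|$ over $\{|P_\beta|\le C\varepsilon\}$ is at most $2C\varepsilon$. Every term of the sum in (11) thus has integral $\lesssim k^2\varepsilon$. Summing over $\mathcal N$ proves (9). ∎

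**Theorem 3.8** *Let (A1)–(A3) hold and $r\ge2$. There is a set $U_0\subset U$ with $U\setminus U_0$ of measure zero such that for each $u\in U_0$ there is a $C(u)$ with the following property. For every mesh $\mathcal T$ and every $\varepsilon\in(0,1/2]$ with $\eta_{\max}(u,\mathcal T)\le\varepsilon$,*

$$
|\nabla j(u)-\nabla j_{\mathcal T}(u)|\le C(u)\,\varepsilon^{\kappa}|\log\varepsilon|^9.
$$

*Proof* Let $U_0$ be the set on which Lemma 3.7 holds for $y$, $p$, and all $i$. Let $\bar\varepsilon=2^{-k}$ be the smallest power of two which is at least $\varepsilon$ and at least the bound of Theorem 3.6. If $k<1$, then $\varepsilon$ is bounded away from zero, and the claim holds since the gradient error is bounded.

Otherwise, let $N=N(\bar\varepsilon)$. Lemma 3.2 gives $\eta+E\lesssim\bar\varepsilon\sqrt N$. By Lemmas 3.3, 3.1, and 3.7,

$$
|\partial_ij-\partial_ij_{\mathcal T}|\lesssim E^2+\bar\varepsilon\big([\partial_ip]_{\mathcal T,N}+[\partial_iy]_{\mathcal T,N}\big)\lesssim k^5\bar\varepsilon^2N=k^5\bar\varepsilon^{\,\kappa}.
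$$

Finally, $k\lesssim|\log\varepsilon|$, $\bar\varepsilon\lesssim\varepsilon|\log\varepsilon|^2$, and $\kappa<2$. ∎

## 4. An Application to the Nested Iterations

### 4.1. *The Number of Marked Elements*

Optimality for strategies which mark the largest indicators was shown for Poisson's equation by Diening, Kreuzer, and Stevenson [5] with a modified rule, and by Li [11] with the standard rule. We need a count of this kind for the coupled system (1).

**Lemma 4.1** *There is a $\nu$, depending only on $\mathcal T_0$, $r$, and the degree of the loads, with the following property. If $\mathcal T'$ refines $\mathcal T$, and the elements of $\mathcal M\subset\mathcal T$ and their face neighbors are refined uniformly by at least $\nu$ generations, then*

$$
\sum_{S\in\mathcal M}\eta_S^2\lesssim\|y_{\mathcal T'}-y_{\mathcal T}\|^2+\|p_{\mathcal T'}-p_{\mathcal T}\|^2.
$$

*Proof* This is the usual discrete efficiency argument. Let $\tau_S^2$ be the contribution of $R$ to $\eta_S^2$, plus the element terms of $R$ on the face neighbors of $S$. Consider functions supported in this patch which vanish on all faces except the non-Dirichlet faces of $S$, with the norm $|v|_S=\|\nabla v\|_{L^2}+h_S^{-1}\|v\|_{L^2}$. They satisfy $|R(v)|\lesssim\tau_S|v|_S$.

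The bubble function construction [19] gives such a function $\varphi$, piecewise polynomial of bounded degree, with $|\varphi|_S=1$ and $R(\varphi)\gtrsim\tau_S$. By interpolation and inverse estimates, its Lagrange interpolant $v_S\in V(\mathcal T')$ satisfies $|\varphi-v_S|_S\lesssim2^{-\nu/d}$. Thus $R(v_S)\gtrsim\tau_S$ for large $\nu$.

Testing with $\sum_{\mathcal M}\tau_Sv_S$ bounds $(\sum_{\mathcal M}\tau_S^2)^{1/2}$ by a constant times the norm of $R$ on $V(\mathcal T')$. The same holds for $R^*$. On $V(\mathcal T')$, (2) is valid with $y_{\mathcal T'},p_{\mathcal T'}$ in place of $y,p$, which proves the claim. ∎

**Lemma 4.2** *Step 3 of Algorithm 1 terminates. At level $l$, it marks $\lesssim\varepsilon_l^{-2}E(u^l,\mathcal T_{l-1})^2$ elements in total.*

*Proof* We fix $u=u^l$ and use $a_u$ as the inner product of $V$. Let $P_0,P_1,\dots$ be the orthogonal projections onto the successive spaces of level $l$, beginning with $V(\mathcal T_{l-1})$. Let $y_i,p_i$ be the corresponding discrete solutions. The projections $Q_i=P_{i+1}-P_i$ are mutually orthogonal.

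Define the self-adjoint operator $B$ by $a(Bv,\cdot)=-2M(v,\cdot)$. Functions with zero mean on each element of a quasi-uniform mesh with about $k$ elements satisfy $M(v,v)\lesssim k^{-2/d}a(v,v)$. By the min-max principle, the singular values of $B$ are $O(k^{-2/d})$. As $d\le3$, $B$ is a Hilbert–Schmidt operator.

We have $p=By$, $y_i=P_iy$, and $p_i=P_iBy_i$. Hence

$$
y_{i+1}-y_i=Q_iy,\qquad p_{i+1}-p_i=P_{i+1}BQ_iy+Q_ip-Q_iB(y-y_i).
$$

Moreover,

$$
\sum_i\|Q_iy\|^2\le\|y-y_0\|^2,\quad\sum_i\|Q_ip\|^2\le\|p-p_0\|^2,\quad\sum_i\|Q_iB(y-y_i)\|^2\le\|B\|_{\rm HS}^2\|y-y_0\|^2.
$$

Thus the squared increments sum to $\lesssim E(u^l,\mathcal T_{l-1})^2$. By Lemma 4.1, every marked element accounts for $\gtrsim\varepsilon_l^2$ of this sum. ∎

### 4.2. *Convergence Results*

By Step 2, $j_{\mathcal T_l}\to j$ pointwise. The holomorphic extensions are locally uniformly bounded, so Vitali's theorem gives

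$$
j_{\mathcal T_l}\to j\quad\text{in }C^2\text{ on compact subsets of }U. \tag{12}
$$

In particular, every limit $(u^\star,\lambda^\star)$ of the iterates with $u^\star\in U$ is a KKT pair.

**Theorem 4.3** *Let (A1)–(A3) hold and $r\ge2$. Assume that Algorithm 1 generates a sequence $(u^l,\lambda^l)\to(u^\star,\lambda^\star)$ with $u^\star\in U_0$, and that*

$$
|u-u^\star|\lesssim\operatorname{res}(u,\lambda)\quad\text{near }(u^\star,\lambda^\star). \tag{13}
$$

*Then, with constants independent of $l$,*

$$
E(u^l,\mathcal T_l)\lesssim(\#\mathcal T_l)^{-s},\qquad|u^{l+1}-u^\star|\lesssim(\#\mathcal T_l)^{-2s}(1+\log\#\mathcal T_l)^9.
$$

*Proof* It suffices to consider large $l$. Let $\Delta_l=|u^l-u^\star|$, $N_l=N(\varepsilon_l)$, and $\phi(x)=x^\kappa|\log x|^9$ with $\phi(0)=0$.

The discrete solutions are Lipschitz continuous in $u$ near $u^\star$, uniformly in the mesh. The same holds for $E$ and, by inverse estimates, for $\eta_{\max}$. Hence $\eta_{\max}(u^\star,\mathcal T_l)\le\varepsilon_l+C\Delta_l$. Theorem 3.8, applied at the single design $u^\star$, gives

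$$
|\nabla(j-j_{\mathcal T_l})(u^\star)|\lesssim\phi(\varepsilon_l)+\phi(\Delta_l).
$$

From (13), Step 4, and (12), we obtain

$$
\Delta_{l+1}\lesssim\varepsilon_l^2+|\nabla(j-j_{\mathcal T_l})(u^\star)|+o(1)\Delta_{l+1}.
$$

As $1<\kappa<2$, it follows that $\Delta_{l+1}\le C\phi(\varepsilon_l)+o(1)\Delta_l$. The ratios $\phi(\varepsilon_{l-1})/\phi(\varepsilon_l)$ are bounded, and induction yields

$$
\Delta_{l+1}\lesssim\phi(\varepsilon_l)\lesssim N_l^{-2s}(1+\log N_l)^9. \tag{14}
$$

Lemma 3.2 gives $E(u^l,\mathcal T_l)\lesssim N_l^{-s}$. Together with (14), this shows

$$
E(u^l,\mathcal T_{l-1})\lesssim E(u^{l-1},\mathcal T_{l-1})+\Delta_{l-1}+\Delta_l\lesssim N_l^{-s}.
$$

By Lemma 4.2, Step 3 marks $\lesssim N_l$ elements at level $l$. The $N_l$ grow geometrically, so the closure estimate gives $\#\mathcal T_l\lesssim l+\sum_{i\le l}N_i\lesssim N_l$. Both claims follow. ∎

An optimal design is not a random point of $U$, and it usually lies on active constraints. We therefore restate the conditions on the limit in terms of problem data. For $c\in\mathbb R^n$ and $b\in\mathbb R^m$, consider

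$$
\min\ j(u)-c^Tu\quad\text{s. t.}\quad w(u)\le b. \tag{15}
$$

**Corollary 4.4** *Let (A1)–(A3) hold and $r\ge2$. For almost every $(c,b)$, the conclusions of Theorem 4.3 hold for every run of Algorithm 1 on (15) which converges in $U\times\mathbb R^m$.*

*Proof* The perturbation changes neither the indicators nor the gradient error, so $U_0$ is unchanged. We argue as Spingarn and Rockafellar [16]. For $I\subset\{1,\dots,m\}$, the map

$$
\Psi_I(u,\lambda_I)=\big(\nabla j(u)+\nabla w_I(u)\lambda_I,\ w_I(u)\big)
$$

is $C^1$ between spaces of equal dimension. Its critical values form a null set by Sard's theorem. So do the images of the null sets $(U\setminus U_0)\times\mathbb R^I$ and $\{\lambda_i=0\}$, $i\in I$.

Thus, for almost every $(c,b)$, each KKT pair with active set $I$ satisfies $u^\star\in U_0$ and strict complementarity, and $D\Psi_I$ is nonsingular there. Near this pair, the vector in the KKT residual is a $C^1$ map with nonsingular Jacobian. This gives (13). ∎

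For plane problems with loads of the kind used in [9], assumption (A3) can be removed.

**Theorem 4.5** *Let $d=2$, $r\ge2$, and let (A1), (A2) hold. Assume that the volume force is constant on $\Omega(u)$ and the traction is constant on each boundary edge of $\mathcal T_0$. Then (A3) holds for every $s\in(1/2,r/2)$. Consequently, for almost every $(c,b)$, every run on (15) which converges in $U\times\mathbb R^m$ satisfies $|u^{l+1}-u^\star|=O((\#\mathcal T_l)^{-r+\delta})$ for all $\delta>0$.*

*Proof* We use graded bisection meshes, cf. Gaspoz and Morin [7]. Let $\varrho=\operatorname{dist}(\cdot,\Sigma)$. We apply the higher order versions of (6), with the constant tractions as boundary data, on a boundedly overlapping cover by balls with radii comparable to $\varrho$. Summation gives $\|\varrho^{k-1}D^kz\|_{L^2}\lesssim1$ for $1\le k\le r+1$, first for $z=y$ and then for $z=p$. These bounds are locally uniform in $u$. So is (5), since the pulled-back operator depends continuously on $u$.

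For $\theta\le1/2$ and a fixed large $K$, we bisect as long as some element has $h_S>\theta(\operatorname{dist}(S,\Sigma)+\theta^K)$. This marks $O(\theta^{-2})$ nodes in each of $O(|\log\theta|)$ generations. By the closure estimate, the mesh has $O(\theta^{-2}|\log\theta|)$ elements.

If $\operatorname{dist}(S,\Sigma)\ge\theta^K$, then $\delta_S(z)\lesssim\theta^r\|\varrho^rD^{r+1}z\|_{L^2(S)}$. The other elements lie within distance $2\theta^K$ of $\Sigma$. By (5) and Hölder's inequality, they contribute $O(\theta^{2r})$ to $\sum_S\delta_S(z)^2$. Now (4) gives $\|z-Iz\|\lesssim\theta^r$, which proves (A3). The last claim follows from Corollary 4.4 for a sequence $s\uparrow r/2$. ∎

### 4.3. *An Exceptional Design*

We look at the one-dimensional version of Algorithm 1 with $r=2$. Here the indicators have no face terms, and only marked elements are refined in Step 3. Step 4 is solved exactly.

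Let $\Omega=(0,2)$, $\mathcal T_0=\{[0,1],[1,2]\}$, $a(y,v)=\int y'v'$, and $y(0)=0$. For an integer $K\ge5$, we put

$$
\psi(x)=x^K\ \text{ on }[0,1],\qquad\psi(x)=1+K(x-1)-\beta(x-1)^2\ \text{ on }[1,2],
$$

where $\beta$ is chosen such that $\int_0^2x\psi\,dx=0$. The bar carries the volume force $-\psi''$ and the end load $\psi'(2)+u$. Then $y(u)=\psi+ux$, and $j(u)=\frac12\int y(u)^2$ has the nondegenerate minimizer $u^\star=0$. State and adjoint state are piecewise polynomials, so (A3) holds with $s=2$, and the doubled rate would be $4$.

**Theorem 4.6** *In this example, for large $l$,*

$$
|u^{l+1}-u^\star|\gtrsim(\#\mathcal T_l)^{-5/2-25/(4K-2)}.
$$

*Proof* The derivative of the Galerkin approximation $\psi_{\mathcal T}$ is the elementwise $L^2$ projection of $\psi'$ onto linear functions. Thus $e=\psi-\psi_{\mathcal T}$ vanishes at the vertices. For $S=[x_1,x_2]$, let $q_S=(x-x_1)^2(x_2-x)^2$. The polynomial $q_S''/12$ differs from $x^2$ by a linear function and is orthogonal to the linear functions on $S$. Integration by parts gives

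$$
u^{l+1}=\frac38\int_0^2xe\,dx=-\frac1{64}\sum_{S\in\mathcal T_l}\int_Sq_S\psi'''\,dx. \tag{16}
$$

Since $|\int_Sxe|\lesssim h_S^{3/2}\eta_S$, we have $|u^l|\lesssim\varepsilon_l$.

On an element $[0,h]$, the indicator at $u^l$ is therefore

$$
\lesssim h^{K-1/2}+h^{3/2}\sup_{[0,h]}|y_{\mathcal T}|\lesssim h^{K-1/2}+\varepsilon_lh^{5/2}.
$$

Step 3 can mark this element only if $h\gtrsim\varepsilon_l^{1/(K-1/2)}$. The same is true for Step 2, which requires $h>2/l$. Hence the first element of $\mathcal T_l$ has length $h\gtrsim\varepsilon_l^{1/(K-1/2)}$. All terms in (16) have the same sign, and thus

$$
|u^{l+1}|\gtrsim h^{K+2}\gtrsim\varepsilon_l^{1+5/(2K-1)}.
$$

Finally, some element $S\subset[1/2,1]$ has length at least $1/(2\#\mathcal T_l)$. As $\psi'''\gtrsim1$ there, we get $\varepsilon_l\ge\eta_S\gtrsim(\#\mathcal T_l)^{-5/2}$. ∎

## 5. Conclusions and Outlook

Under (A1)–(A3) and for elements of degree at least two, the largest indicator of state and adjoint state controls the shape gradient at the doubled rate, up to logarithms, at almost every design. Convergent nested iterations with threshold marking inherit this rate for almost all perturbations (15). In particular, quadratic elements give the design error $O(N^{-2+\delta})$ for almost all such plane problems with uniform loads, and the refinement uses two equations regardless of the number of parameters.

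Several questions remain. The rates refer to the number of elements, and we have no useful bound on the number of repetitions of Step 3. For three-dimensional profiles, (A3) is an assumption. Our exceptional design is one-dimensional and uses a load parameter, so an example with a true shape parameter in two or three dimensions would be of interest. Finally, the proof needs control of the largest indicator, and we do not know whether bulk marking gives the same rate.

## References

[1] R. Becker, M. Brunner, P. Hilbert, M. Innerberger, and D. Praetorius, *Multigoal-oriented adaptive finite element method with convergence rates*, arXiv:2601.01965 (2026).

[2] R. Becker, M. Innerberger, and D. Praetorius, *Adaptive FEM for parameter-errors in elliptic linear-quadratic parameter estimation problems*, SIAM J. Numer. Anal. 60 (2022), pp. 1450–1471.

[3] R. Becker and B. Vexler, *A posteriori error estimation for finite element discretization of parameter identification problems*, Numer. Math. 96 (2004), pp. 435–459.

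[4] P. Binev, W. Dahmen, and R. DeVore, *Adaptive finite element methods with convergence rates*, Numer. Math. 97 (2004), pp. 219–268.

[5] L. Diening, C. Kreuzer, and R. Stevenson, *Instance optimality of the adaptive maximum strategy*, Found. Comput. Math. 16 (2016), pp. 33–68.

[6] M. Feischl, D. Praetorius, and K.G. van der Zee, *An abstract analysis of optimal goal-oriented adaptivity*, SIAM J. Numer. Anal. 54 (2016), pp. 1423–1448.

[7] F.D. Gaspoz and P. Morin, *Convergence rates for adaptive finite elements*, IMA J. Numer. Anal. 29 (2009), pp. 917–936.

[8] R. Herzog, C. Meyer, and G. Wachsmuth, *Integrability of displacement and stresses in linear and nonlinear elasticity with mixed boundary conditions*, J. Math. Anal. Appl. 382 (2011), pp. 802–813.

[9] W. Hess and S. Ulbrich, *An inexact ℓ₁ penalty SQP algorithm for PDE constrained optimization with an application to shape optimization in linear elasticity*, Optim. Methods Softw. 28 (2013), pp. 943–968.

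[10] R. Hiptmair, A. Paganini, and S. Sargheini, *Comparison of approximate shape gradients*, BIT 55 (2015), pp. 459–485.

[11] Y. Li, *Rate optimality of AFEM with maximum marking*, arXiv:2611.03387 (2026).

[12] W. McLean, *Strongly Elliptic Systems and Boundary Integral Equations*, Cambridge University Press, 2000.

[13] M.S. Mommer and R. Stevenson, *A goal-oriented adaptive finite element method with convergence rates*, SIAM J. Numer. Anal. 47 (2009), pp. 861–886.

[14] R.H. Nochetto, *Pointwise a posteriori error estimates for elliptic problems on highly graded meshes*, Math. Comp. 64 (1995), pp. 1–22.

[15] G. Savaré, *Regularity results for elliptic equations in Lipschitz domains*, J. Funct. Anal. 152 (1998), pp. 176–201.

[16] J.E. Spingarn and R.T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res. 4 (1979), pp. 425–430.

[17] R. Stevenson, *The completion of locally refined simplicial partitions created by bisection*, Math. Comp. 77 (2008), pp. 227–241.

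[18] A. Veeser, *Approximating gradients with continuous piecewise polynomial functions*, Found. Comput. Math. 16 (2016), pp. 723–750.

[19] R. Verfürth, *A Posteriori Error Estimation Techniques for Finite Element Methods*, Oxford University Press, 2013.

[20] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics, Vol. 1834, Springer, 2004.
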